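# Low-Dimensional Adam Without the Rank Slowdown

Claude

*Autonomous unpublished manuscript*

## Abstract

LDAdam (Robert et al., 2025) runs Adam in a rank-$r$ subspace that changes at every step. Its non-convex guarantee needs bounded gradients and an AMSGrad-type normalization, and its leading term grows like $n/r$ in dimension $n$. We show that all three restrictions disappear if the second moment has long memory and one scalar weight in its update is damped. At rank one the damping has no effect on the algorithm. The leading constant $C_0$ of the known bound is replaced by $\sqrt{\sigma^2+\epsilon}$, which depends on neither the rank, the momentum, nor a gradient bound. We also show that the result is false for the original weight: the normalized method can slow down as much as the known bound predicts, and the unnormalized method can fail to converge. Finally, for the original method with exact SVD projections, we reduce the slowdown from $n/r$ to $1+\sqrt n/r$.

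## 1 Introduction

Adam (Kingma & Ba, 2015) keeps two statistics per parameter, which is a large part of the memory needed to train a model. Low-rank optimizers such as GaLore (Zhao et al., 2024) keep these statistics only on a small subspace. LDAdam (Robert et al., 2025) refreshes the subspace at each step, transports both statistics to the new basis, and stores what the projection discards in an error buffer.

The main theorem of Robert et al. concerns an $L$-smooth loss with initial gap $\Delta$. The stochastic gradients have variance at most $\sigma^2$ and norm at most $G$, and the projections have relative error at most $q<1$. It states that

$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\theta_t)\|^2\le \frac{2C_0}{\sqrt T}\Big(\Delta+\frac{L\sigma^2}{\epsilon}\Big)+\mathcal O\Big(\frac1T\Big),
\qquad
C_0^2=\frac{1+\beta_2}{1-\beta_2}\,\frac{(1-\beta_1(1-q))^2}{(1-\beta_1)^2(1-q)^2}\,G^2+\epsilon. \tag{1}
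$$

For SVD projections, $C_0$ has order $Gn/r$. The proof also requires raising every second-moment entry to the largest entry seen earlier, which removes most of the coordinate-wise adaptivity.

**Contributions.** Theorem 1 replaces $C_0$ in (1) by $\sqrt{\sigma^2+\epsilon}$, with or without the normalization. It holds in expectation under the assumptions of (1). With no gradient bound, it holds with probability tending to one whenever the squared noise is uniformly integrable. The theorem takes $\beta_2\ge1-1/T$ and damps one coefficient of the update, at no cost in memory.

The proof rests on two properties of the transport rule. First, its main term takes the diagonal of a positive semidefinite matrix in a new basis. This dissipates a convex potential, and the dissipation pays for the movement of the preconditioner, however abruptly the subspace changes. Second, the error buffer is orthogonal to the previous subspace. A new direction can therefore receive buffered error only to the extent that it forgets the old second moment, so buffered errors do not pile up in the denominator.

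Theorem 2 treats fixed $\beta_2$, and includes the improvement from $n/r$ to $1+\sqrt n/r$ for the algorithm of (1) with exact SVD. Theorem 3 shows that Theorem 1 fails without the damping.

## 2 Related work

**Error Feedback.** For SGD, error feedback confines the cost of compression to lower-order terms (Karimireddy et al., 2019; Stich & Karimireddy, 2020). The analyses of compressed AMSGrad by Li et al. (2022) and Modoranu et al. (2024) assume bounded gradients and keep the compression factor in the leading constant. Moayedikia (2026) obtains a rank-free buffer bound for an unpreconditioned method by decaying the buffer, at the price of an additive error floor.

**Convergence of Subspace Optimizers.** He et al. (2024) show that GaLore can fail to converge, and repair it with random subspaces. Yang et al. (2026) match full-space rates under bounded variance for momentum SGD and Muon by adding the full residual gradient to each step. Those methods have no second moment. Wang et al. (2026) prove convergence to a neighborhood for Adam with factorized moments.

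**Adam in a Moving Basis.** Sun et al. (2026) analyze SOAP-type methods with full orthogonal bases. Thomas (2026) studies second-moment transport through squared change-of-basis entries, and observes that successive subspaces can be nearly orthogonal. We accordingly assume nothing about how fast they move. AdaPolar (2026) uses a transport rule that preserves an inequality between the two moments under full orthogonal changes of basis. Our damped rule preserves a similar inequality.

**LDAdam Comparison.** From Robert et al. (2025) we take the algorithm, the virtual iterates, the geometric buffer bound, and two estimates identified in the appendix. The choice $\beta_2=1-1/T$ follows Défossez et al. (2022), and the use of a stopping argument to avoid gradient bounds follows Li et al. (2023). The main new ingredients are Lemmas 2 and 3. We know of no earlier rank-free leading term for Adam with low-dimensional moments and subspaces that depend on the current gradient.

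## 3 LDAdam with Damped Transport

### 3.1 The Update Rule

Parameters are matrices $\theta\in\mathbb R^{n\times k}$; vectors are the case $k=1$. We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_{\max}$ for the largest absolute entry. Fix $\beta_1\in[0,1)$, $\beta_2\in(0,1)$, $q\in[0,1)$ and $\epsilon>0$. Squares, roots, quotients and absolute values in the algorithm are entrywise. In particular, $Q_t^2$ is always the entrywise square.

**Algorithm 1 (LDAdam with transport weights $\lambda_t$).** Start from $m_0=v_0=\tilde v_0=0$, $\xi_1=0$ and $U_0=0$. For $t=1,\dots,T$:

1. Draw $g_t$. Set $A_t=\xi_t+g_t$ and $B_t=\beta_1U_{t-1}m_{t-1}+(1-\beta_1)A_t$.
2. Choose any $U_t\in\mathbb R^{n\times r}$ with orthonormal columns such that $\|(I-U_tU_t^\top)B_t\|\le q\|B_t\|$. Set $Q_t=U_t^\top U_{t-1}$ and $a_t=U_t^\top A_t$.
3. Set $m_{t-1/2}=Q_tm_{t-1}$ and $v_{t-1/2}=\big|Q_t^2(v_{t-1}-\lambda_tm_{t-1}^2)+\lambda_tm_{t-1/2}^2\big|$.
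4. Set $m_t=\beta_1m_{t-1/2}+(1-\beta_1)a_t$ and $v_t=\beta_2v_{t-1/2}+(1-\beta_2)a_t^2$.
5. Set $\tilde v_t=v_t$ (*plain version*) or $\tilde v_t=\max(v_t,\|\tilde v_{t-1}\|_{\max})$ (*normalized version*).
6. Set $\theta_{t+1}=\theta_t-\eta\,U_t\big(m_t/\sqrt{\tilde v_t+\epsilon}\big)$.
7. Set $\xi_{t+1}=(A_t-U_ta_t)+\frac{\beta_1}{1-\beta_1}(U_{t-1}m_{t-1}-U_tm_{t-1/2})$.

The algorithm in (1) is the normalized version with the *original weight*

$$\lambda_t=\frac{1-\beta_2^{t-1}}{(1-\beta_1^{t-1})^2},\qquad \lambda_1=0.$$

### 3.2 The Need for Damping

The original weight tends to one. A single change of basis can then move $v_t$ by an amount of order $m_{t-1}^2$, even when $\beta_2$ is close to one. We call the weight *damped* if it is a constant $\lambda$ with

$$
0\le\lambda\le\frac{1-\beta_2}{(1-\beta_1)^2}\Big(1-\frac{\beta_1^2}{\beta_2}\Big)_+ . \tag{2}
$$

The upper limit is the constant in the standard inequality $v_t\ge\lambda m_t^2$ for Adam. Under (2), this inequality survives every change of subspace, and the absolute value in step 3 is never active.

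When $r=1$ we have $Q_t^2m_{t-1}^2=m_{t-1/2}^2$, so all weights give the same iterates. Our results for damped weights then apply to the original rule.

## 4 Convergence Guarantees

**Analytical Overview.** Let $\mathcal F_t$ be the history through step $t$, including $U_t$. The basis $U_t$ may depend on $g_t$ in any measurable way. Put

$$
\zeta_t=g_t-\nabla f(\theta_t),\qquad
\mathcal G_T=\frac1T\sum_{t=1}^T\|\nabla f(\theta_t)\|^2,\qquad
\tau=\frac1{(1-\beta_1)(1-q)}.
$$

**Assumption 1 (Smoothness and initial gap).** The gradient of $f$ is $L$-Lipschitz, and $f(\theta_1)-f^*\le\Delta$ for some $\Delta>0$, where $f^*=\inf f$.

**Assumption 2 (Centered noise of bounded variance).** For all $t$, $\mathbb E[\zeta_t\mid\mathcal F_{t-1}]=0$ and $\mathbb E[\|\zeta_t\|^2\mid\mathcal F_{t-1}]\le\sigma^2$.

Let $\omega$ be any nonincreasing function with $\mathbb E[\|\zeta_t\|^2\mathbf 1\{\|\zeta_t\|>x\}]\le\omega(x)$ for all $t$ and $x$.

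**A Rank-Free Rate for Smooth Non-convex Functions.**

**Theorem 1 (Non-convex rate).** *Let Assumptions 1 and 2 hold. Run either version of Algorithm 1 with a damped weight, $\beta_2\ge1-1/T$ and $\eta=c/\sqrt T$, where $c>0$. Define*

$$K=2\sqrt{\sigma^2+\epsilon}\,\Big(\frac\Delta c+\frac{cL\sigma^2}{\epsilon}\Big).$$

*The following hold with a constant $C$ that depends only on $L,\Delta,\sigma,\epsilon,\beta_1,c$, and also on $\nu$ in (b) and $G$ in (c).*

*(a) If $T\ge C\tau^4$, then*

$$\mathbb P\Big(\mathcal G_T>\frac K{\sqrt T}\Big)\le \frac C{\sqrt T}+C\tau^2\,\omega\Big(\frac{T^{1/4}}{C\tau}\Big).$$

*(b) If $\|\zeta_t\|\le\nu$ for all $t$ and $T\ge C\tau^4$, this probability is at most $Ce^{-\sqrt T/C}$.*

*(c) If $\|g_t\|\le G$ for all $t$, then for every $T$,*

$$\mathbb E\,\mathcal G_T\le\frac K{\sqrt T}+\frac{C\tau^4}{T}.$$

**Discussion.** With $c=1$, part (c) is (1) with $\sqrt{\sigma^2+\epsilon}$ in place of $C_0$. The new constant is always smaller, since one may take $\sigma\le G$ while $C_0^2>G^2/(1-q)^2+\epsilon$. The remainder has order $(1-q)^{-4}/T$, as in Robert et al. (2025, Remark 1).

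Parts (a) and (b) allow unbounded gradients. For example, the failure probability in (a) tends to zero for any additive i.i.d. noise of finite variance.

For $\sigma>0$, optimizing $c$ gives $K=4\sqrt{(1+\sigma^2/\epsilon)L\Delta\sigma^2}$. When $\epsilon$ has order $\sigma^2$, this is the leading term of uncompressed SGD (Ghadimi & Lan, 2013) up to an absolute constant, at every rank. The proof is in Appendix A.2.

**Rates for a Fixed Decay Parameter.** The next result allows any $\beta_2$.

**Theorem 2 (Arbitrary $\beta_2$).** *Let Assumptions 1 and 2 hold, with $\|g_t\|\le G$ for all $t$. The normalized version with $\eta=1/\sqrt T$ satisfies*

$$\mathbb E\,\mathcal G_T\le\frac{2W}{\sqrt T}\Big(\Delta+\frac{L\sigma^2}\epsilon\Big)+\frac{CW^2\tau^2}{T},$$

*where $C$ depends only on $L,\Delta,\sigma,\epsilon,\beta_1,G$, in each of the following cases.*

*(a) The weight is $\lambda=0$, and $W^2=\epsilon+2G^2(1+(1-\beta_2)\tau^2)$. In this case the plain version obeys the same bound with the additional term $CW^2\tau^3(1-\beta_2)$.*

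*(b) The weight is the original one, $U_t$ consists of $r$ leading left singular vectors of $B_t$, $q=\sqrt{1-r/n}$, and*

$$W^2=\epsilon+\frac{1+\beta_2}{1-\beta_2}\,\frac{(2+3\sqrt n/r)^2}{(1-\beta_1)^2}\,G^2.$$

**Discussion.** In (a), the leading term is rank-free once $1-\beta_2\le\tau^{-2}$, a condition that does not involve $T$. Part (b) concerns the unchanged algorithm of (1). It lowers the SVD slowdown from $n/r$ to $1+\sqrt n/r$, which is bounded for $r\ge\sqrt n$. The proof is in Appendix A.3.

**Limits of the Original Weight.**

**Theorem 3 (Lower bounds).** *Fix $\epsilon>0$. Use the original weight, $\beta_1=0$ and any $\beta_2\le1-1/T$. The problems below satisfy Assumptions 1 and 2 with $L=\Delta=1$, $\sigma\le 2$ and $\|g_t\|\le2$.*

*(a) There are a problem with $n=k=r=2$ and a constant $\mu>0$ such that the plain version with SVD bases has $\mathbb E\,\mathcal G_T\ge\mu^2/4$, for all large $T$ and every $\eta>0$.*

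*(b) For every $q\in[0,1)$ and all large $T$, there are a problem with $n=4$, $k=1$, $r=3$ and bases allowed by step 2 such that, for every $\eta\le1/\sqrt T$, the normalized version has*

$$\mathbb E\,\mathcal G_T\ge\frac1{160(1-q)\sqrt T}.$$

**Discussion.** By (a), the normalization cannot simply be dropped from (1), even with $\beta_2=1-1/T$ and no compression error. By (b), the factor $1/(1-q)$ in (1) is sharp for general contractive projections at the step size used there. Thus Theorem 1 fails for the original weight in both versions. The proofs are in Appendix A.4.

## 5 Discussion

With a damped weight, changes of subspace affect only the lower-order terms of the rate, and no monotone preconditioner is needed.

Several limitations remain. Like (1), our bounds are polynomial in $1/\epsilon$, place $\epsilon$ under the square root, and absorb debiasing into the step size. We also keep the contraction condition of step 2 as a hypothesis, and do not derive it for a single power iteration. The lower bounds are proved only for $\beta_1=0$. We ran no experiments, so we make no claim about which weight trains networks better.

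## A Deferred Proofs

Write $\alpha=1-\beta_1$, $b=1-\beta_2$, $P_t=U_tU_t^\top$ and $\nabla_t=\nabla f(\theta_t)$. Define

$$
M_t=U_tm_t,\qquad S_t=B_t/\alpha,\qquad R_t=S_t-M_t,\qquad D_t=\frac{1+\beta_1}{\alpha}\|M_t\|^2,
$$

all equal to zero at $t=0$. Since $\beta_1^2/\beta_2\ge\beta_1^2$, a damped weight satisfies

$$\lambda\|M_t\|^2\le bD_t. \tag{3}$$

### A.1 Key Lemmas

The four lemmas hold along every trajectory.

**Lemma 1 (Buffer).** *We have $M_t=\alpha P_tS_t$, $\xi_{t+1}=(I-P_t)S_t$ and $S_t=R_{t-1}+g_t$. Moreover,*

$$\|R_t\|\le\|S_t\|\le\sum_{s\le t}(1-1/\tau)^{t-s}\|g_s\|, \tag{4}$$

$$\sum_{t\le N}D_t\le\sum_{t\le N}\big(\|g_t\|^2+2\langle R_{t-1},g_t\rangle\big). \tag{5}$$

*Proof.* Steps 3 and 4 give $m_t=U_t^\top B_t$, and step 7 gives $\alpha\xi_{t+1}=(I-P_t)B_t$. These are the first two identities. Step 1 then gives

$$S_{t+1}=\beta_1P_tS_t+(I-P_t)S_t+g_{t+1}=R_t+g_{t+1}.$$

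Since $R_t=\beta_1S_t+\alpha(I-P_t)S_t$, we have $\|R_t\|\le(\beta_1+\alpha q)\|S_t\|=(1-1/\tau)\|S_t\|$. Unrolling proves (4).

By orthogonality, $\|S_t\|^2-\|R_t\|^2=(1-\beta_1^2)\|P_tS_t\|^2=D_t$. Expanding $\|S_t\|^2=\|R_{t-1}+g_t\|^2$ and telescoping proves (5). ∎

**Lemma 2 (Size of the second moment).** *For a damped weight, $v_t\ge\lambda m_t^2$ and*

$$v_t\le\beta_2Q_t^2v_{t-1}+\lambda m_{t-1/2}^2+b\,a_t^2 \tag{6}$$

*entrywise. Furthermore,*

$$\|v_t\|_{\max}\le2b\max_{s<t}\|S_s\|^2+\sum_{s\le t}\beta_2^{t-s}\big(2b\|g_s\|^2+\lambda\|M_{s-1}\|^2\big). \tag{7}$$

*Proof.* Suppose $v_{t-1}\ge\lambda m_{t-1}^2$, as holds at $t=1$. The absolute value in step 3 is then inactive. This gives (6), and also $v_t\ge\beta_2\lambda m_{t-1/2}^2+ba_t^2$. By Cauchy–Schwarz,

$$\lambda m_t^2\le\Big(\frac{\beta_1^2}{\beta_2}+\frac{\lambda\alpha^2}{b}\Big)\big(\beta_2\lambda m_{t-1/2}^2+ba_t^2\big).$$

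If $\lambda>0$, the first factor is at most one by (2). So $v_t\ge\lambda m_t^2$, which is also clear for $\lambda=0$.

For (7), let $u$ be the $i$-th column of $U_t$, and put $\pi=\|(I-P_{t-1})u\|^2\in[0,1]$. Row $i$ of $Q_t^2$ sums to $\|U_{t-1}^\top u\|^2=1-\pi$. Because $\xi_t=(I-P_{t-1})S_{t-1}$,

$$a_{t,ij}^2\le2\pi\|S_{t-1}\|^2+2\|g_t\|^2.$$

Substituting in (6),

$$v_{t,ij}\le(1-\pi)\,\beta_2\|v_{t-1}\|_{\max}+\pi\cdot2b\|S_{t-1}\|^2+2b\|g_t\|^2+\lambda\|M_{t-1}\|^2.$$

The first two terms form a convex combination, so their sum is at most $\max\{\beta_2\|v_{t-1}\|_{\max},\,2b\|S_{t-1}\|^2\}$. Induction on $t$ gives (7). ∎

Put $w_t=(\|\tilde v_t\|_{\max}+\epsilon)^{1/2}$. Let $\Gamma_t$ be the self-adjoint operator on $\mathbb R^{n\times k}$ that multiplies column $j$ by

$$U_t\,\mathrm{Diag}(\tilde v_{t,\cdot j}+\epsilon)^{-1/2}\,U_t^\top+\rho_t(I-P_t).$$

Here $\rho_t=\epsilon^{-1/2}$ in the plain version and $\rho_t=1/w_t$ in the normalized version. In both,

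$$\theta_{t+1}=\theta_t-\eta\Gamma_tM_t,\qquad w_t^{-1}I\preceq\Gamma_t\preceq\epsilon^{-1/2}I.$$

Let $\mathcal V_N=\sum_{t\le N}\|\Gamma_t-\Gamma_{t-1}\|_{\rm op}^2$.

**Lemma 3 (Variation of the preconditioner).** *In the normalized version with any weight, $\mathcal V_N\le2/\epsilon$. In the plain version with a damped weight,*

$$\mathcal V_N\le\frac{2b}{\alpha\epsilon^2}\sum_{t\le N}D_t.$$

*Proof.* The first claim is Lemma 3 of Robert et al. (2025). Set $w_{-1}=w_0$. The spectra of $\Gamma_t$ and $\Gamma_{t-1}$ lie in $[1/w_t,1/w_{t-2}]$, so $\|\Gamma_t-\Gamma_{t-1}\|_{\rm op}^2\le w_{t-2}^{-2}-w_t^{-2}$. These bounds sum to at most $2/\epsilon$.

For the second claim, define on $[0,\infty)$

$$\phi(x)=\frac1{x+\epsilon}-\frac1\epsilon+\frac x{\epsilon^2}.$$

Then $\phi\ge0$, $\phi(0)=\phi'(0)=0$ and $0\le\phi'\le\epsilon^{-2}$. For $x,y\ge0$,

$$\phi(x)-\phi(y)+\phi'(y)(y-x)=\frac{(x-y)^2}{(x+\epsilon)(y+\epsilon)^2}\ge\Big(\frac1{\sqrt{x+\epsilon}}-\frac1{\sqrt{y+\epsilon}}\Big)^2.$$

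Let $X,Y\succeq0$ have orthonormal eigenbases $(p_i)$ and $(p'_l)$. Apply this inequality to each pair of eigenvalues, multiply by $\langle p_i,p'_l\rangle^2$, and sum. This is the argument behind Klein's inequality (Carlen, 2010), and it gives

$$\big\|(X+\epsilon I)^{-1/2}-(Y+\epsilon I)^{-1/2}\big\|^2\le\operatorname{tr}\phi(X)-\operatorname{tr}\phi(Y)+\langle\phi'(Y),Y-X\rangle. \tag{8}$$

Set $V_{t,j}=U_t\mathrm{Diag}(v_{t,\cdot j})U_t^\top$, so that $\Gamma_t$ acts on column $j$ as $(V_{t,j}+\epsilon I)^{-1/2}$. Take $X=V_{t-1,j}$ and $Y=V_{t,j}$.

Since $\phi'(0)=0$, we have $\phi'(Y)=U_t\mathrm{Diag}(\phi'(v_{t,\cdot j}))U_t^\top$. The diagonal of $U_t^\top XU_t$ is $Q_t^2v_{t-1,\cdot j}$. Therefore, by (6),

$$\langle\phi'(Y),Y-X\rangle=\sum_i\phi'(v_{t,ij})\,(v_t-Q_t^2v_{t-1})_{ij}\le\frac1{\epsilon^2}\sum_i\big(\lambda m_{t-1/2}^2+ba_t^2\big)_{ij}.$$

Sum (8) over $j$ and $t\le N$. The traces telescope and $V_{0,j}=0$, so

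$$\mathcal V_N\le\epsilon^{-2}\sum_{t\le N}\big(\lambda\|M_{t-1}\|^2+b\|a_t\|^2\big).$$

Step 4 gives $\alpha\|a_t\|\le\|M_t\|+\beta_1\|M_{t-1}\|$. Hence $\sum_{t\le N}\|a_t\|^2\le\frac{1+\beta_1}\alpha\sum_{t\le N}D_t$. The claim follows from (3) and $1+\frac{1+\beta_1}\alpha=\frac2\alpha$. ∎

Define the virtual iterates and two related quantities by

$$x_t=\theta_t-\eta\Gamma_{t-1}R_{t-1},\qquad h_t=\nabla f(x_t),\qquad E_t=(\Gamma_t-\Gamma_{t-1})S_t.$$

Note that $x_1=\theta_1$ and that $x_t$ is $\mathcal F_{t-1}$-measurable.

**Lemma 4 (Descent).** *We have $\|h_t-\nabla_t\|\le L\eta\|R_{t-1}\|/\sqrt\epsilon$ and*

$$
\begin{aligned}
f(x_{t+1})-f(x_t)\le{}&-\eta\langle h_t,\Gamma_{t-1}\nabla_t\rangle-\eta\langle\Gamma_{t-1}h_t,\zeta_t\rangle+\eta\|h_t\|\|E_t\|\\
&+\frac{L\eta^2}\epsilon\|g_t\|^2+L\eta^2\|E_t\|^2.
\end{aligned}\tag{9}
$$

*Proof.* By Lemma 1, $x_{t+1}=\theta_t-\eta\Gamma_tS_t=x_t-\eta\Gamma_{t-1}g_t-\eta E_t$. Both claims now follow from smoothness and $\|\Gamma_{t-1}\|_{\rm op}\le\epsilon^{-1/2}$. ∎

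### A.2 Non-convex Analysis

*Proof of Theorem 1.* Let $\delta\in(0,1/2]$ be a constant to be fixed below. In this proof, $C$ may change from line to line and depends only on the parameters listed in the theorem. It does not depend on $\delta$; constants that do are written $C_\delta$.

Assume $T\ge(\tau/\delta)^4$, so that $1\le\tau\le\delta T^{1/4}$. Put

$$\Lambda=\delta T^{1/4}/\tau\ge1,\qquad F=\Delta+c^2L\sigma^2/\epsilon.$$

Then $K\sqrt T=2F\sqrt{\sigma^2+\epsilon}/\eta$.

**Localization.** Call $N\le T+1$ *regular* if

$$\max_{t\le N}f(x_t)-f^*\le2F,\qquad\sum_{t<N}\|\nabla_t\|^2\le K\sqrt T,\qquad\sum_{t<N}\|\zeta_t\|^2\le(\sigma^2+1)T.$$

The indicator $\chi_N$ of this event is $\mathcal F_{N-1}$-measurable and nonincreasing in $N$, and $\chi_1=1$. It suffices to show that $T+1$ is regular with the stated probability.

Let $N\le T$ be regular. Then $\sum_{t<N}\|g_t\|^2\le CT$. The kernel in (4) has total mass $\tau$, so Young's convolution inequality and Lemma 4 give

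$$\sum_{t\le N}\|R_{t-1}\|^2\le C\tau^2T,\qquad\sum_{t\le N}\|h_t-\nabla_t\|^2\le C\tau^2. \tag{10}$$

Smoothness gives $\|h_t\|^2\le2L(f(x_t)-f^*)\le4LF$ for $t\le N$. In particular, $\|\nabla_N\|^2\le C\tau^2\le C\sqrt T$. Thus

$$\max_{t\le N}\|h_t\|\le C,\qquad\sum_{t\le N}\big(\|\nabla_t\|^2+\|h_t\|^2\big)\le C\sqrt T. \tag{11}$$

**Controlling the noise.** Let $\mathcal E$ be the event that the following four inequalities hold:

- (i) $\sum_{t\le T}\|\zeta_t\|^2\mathbf 1\{\|\zeta_t\|\le\Lambda\}\le(\sigma^2+\delta)T$;
- (ii) $\sum_{t\le T}\|\zeta_t\|^2\mathbf 1\{\|\zeta_t\|>\Lambda\}\le\delta^2T/\tau^2$;
- (iii) $\max_{N\le T}\big|\sum_{t\le N}\chi_t\langle\Gamma_{t-1}h_t,\zeta_t\rangle\big|\le\delta\sqrt T$;
- (iv) $\max_{N\le T}\big|\sum_{t\le N}\chi_t\langle R_{t-1},\zeta_t\rangle\big|\le\delta T$.

Each summand in (i) has conditional mean at most $\sigma^2$ and conditional variance at most $\Lambda^2\sigma^2$. By Chebyshev's inequality for the centered sum, (i) fails with probability at most $\sigma^2/\sqrt T$. By Markov's inequality, (ii) fails with probability at most $\tau^2\omega(\Lambda)/\delta^2$.

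The sums in (iii) and (iv) are martingales. Apply (10) and (11) at the last regular time not exceeding $T$. This gives, on every trajectory,

$$\sum_{t\le T}\chi_t\|\Gamma_{t-1}h_t\|^2\le C\sqrt T,\qquad\sum_{t\le T}\chi_t\|R_{t-1}\|^2\le CT^{3/2}. \tag{12}$$

By Doob's inequality, each of (iii) and (iv) fails with probability at most $C_\delta/\sqrt T$. Altogether,

$$\mathbb P(\mathcal E^c)\le C_\delta\big(T^{-1/2}+\tau^2\omega(\Lambda)\big). \tag{13}$$

Now work on $\mathcal E$ and let $N\le T$ be regular. We show that $N+1$ is regular. All sums and maxima below run over $t\le N$.

**Bounding the energy.** By (i) and (ii),

$$\sum\|\zeta_t\|^2\le(\sigma^2+2\delta)T\le(\sigma^2+1)T. \tag{14}$$

Together with (11) and $T^{-1/4}\le\delta$, this gives $\sum\|g_t\|^2\le(\sigma^2+C\delta)T$. By (iv), (10) and (11),

$$\sum\langle R_{t-1},g_t\rangle\le\delta T+C\tau T^{3/4}\le C\delta T.$$

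Hence (5), Lemma 3 and $b\le1/T$ give

$$\sum D_t\le(\sigma^2+C\delta)T,\qquad\mathcal V_N\le C. \tag{15}$$

**Bounding the buffer.** Write

$$\|g_t\|\le\big(\|h_t\|+\Lambda\big)+\big(\|h_t-\nabla_t\|+\|\zeta_t\|\mathbf 1\{\|\zeta_t\|>\Lambda\}\big).$$

The first bracket is at most $C\Lambda$. By (10) and (ii), the second has $\ell_2$ norm at most $C\tau+\delta\sqrt T/\tau$ as a sequence in $t$. Applying (4), we obtain $\|S_t\|\le C\delta T^{1/4}+y_t$, where

$$\Big(\sum y_t^2\Big)^{1/2}\le C\tau^2+\delta\sqrt T\le C\delta\sqrt T.$$

Using both parts of (11),

$$\max\|S_t\|^2\le C\delta^2T,\qquad\sum\|h_t\|^2\|S_t\|^2\le C\delta^2T. \tag{16}$$

Since $\mathcal V_N\le C$, it follows that

$$\sum\|E_t\|^2\le C\delta^2T,\qquad\sum\|h_t\|\|E_t\|\le C\delta\sqrt T, \tag{17}$$

the second bound by Cauchy–Schwarz.

**Bounding the denominator.** In both versions, $\|\tilde v_t\|_{\max}\le\max_{s\le t}\|v_s\|_{\max}$. So (7), (3), (15) and (16) give

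$$W^2:=\max_{0\le t\le N} w_t^2\le\epsilon+\frac1T\Big(2\max\|S_t\|^2+2\sum\|g_t\|^2+\sum D_t\Big)\le\epsilon+3\sigma^2+C\delta.$$

**Closing the induction.** By (10) and (11), $\sum\|h_t-\nabla_t\|\|\nabla_t\|\le C\tau T^{1/4}\le C\delta\sqrt T$. Therefore

$$\sum\langle h_t,\Gamma_{t-1}\nabla_t\rangle\ge\frac1W\sum\|\nabla_t\|^2-C\delta\sqrt T.$$

Sum (9), using this estimate, (iii), (17) and the bound on $\sum\|g_t\|^2$. With $\eta=c/\sqrt T$, we get

$$f(x_{N+1})-f^*+\frac\eta W\sum\|\nabla_t\|^2\le F+C\delta.$$

Fix $\delta$ so small that $F+C\delta\le1.1F$ and $\epsilon+3\sigma^2+C\delta\le1.8^2(\sigma^2+\epsilon)$. This choice depends only on the listed parameters. Then $f(x_{N+1})-f^*\le2F$, and

$$\sum\|\nabla_t\|^2\le1.98\,F\sqrt{\sigma^2+\epsilon}/\eta\le K\sqrt T.$$

With (14), this shows that $N+1$ is regular. By induction, $T+1$ is regular on $\mathcal E$, and (13) proves (a).

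**Parts (b) and (c).** Suppose $\|\zeta_t\|\le\nu$, and require also $T\ge(\nu\tau/\delta)^4$. Then $\Lambda\ge\nu$, so (ii) always holds.

We use the maximal Azuma–Hoeffding inequality in the following form. If martingale differences $d_t$ satisfy $|d_t|\le\ell_t$, with $\ell_t$ predictable and $\sum_t\ell_t^2\le V$ almost surely, then

$$\mathbb P\Big(\max_N\Big|\sum_{t\le N}d_t\Big|\ge x\Big)\le2e^{-x^2/(2V)}.$$

Apply it to (i) with $\ell_t=\nu^2$, and to (iii) and (iv) using (12). This gives $\mathbb P(\mathcal E^c)\le6e^{-\sqrt T/C_\delta}$, which proves (b).

If $\|g_t\|\le G$, then $\|\nabla_t\|\le G$ and $\|\zeta_t\|\le2G$. For $T\ge C\tau^4$, part (b) gives $\mathbb E\,\mathcal G_T\le K/\sqrt T+CG^2e^{-\sqrt T/C}$. For $T<C\tau^4$, we have $\mathcal G_T\le G^2\le CG^2\tau^4/T$. This proves (c). ∎

### A.3 Analysis for a Fixed Decay Parameter

*Proof of Theorem 2.* **Reduction to a bound on $w_t$.** Suppose that $w_t\le W$ for all $t$, with $W$ deterministic. By (4), $\|S_t\|\le\tau G$. Hence

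$$\|h_t-\nabla_t\|^2\le C\tau^2/T,\qquad \sum_{t\le T}\|E_t\|^2\le\tau^2G^2\mathcal V_T.$$

Polarization and Young's inequality give

$$\langle h_t,\Gamma_{t-1}\nabla_t\rangle-\|h_t\|\|E_t\|\ge\frac{\|\nabla_t\|^2}{2W}-\frac{\|h_t-\nabla_t\|^2}{2\sqrt\epsilon}-\frac W2\|E_t\|^2.$$

Sum (9) and take expectations, using $\mathbb E\|g_t\|^2\le\sigma^2+\mathbb E\|\nabla_t\|^2$ and $W\ge\sqrt\epsilon$. For $X=\mathbb E\,\mathcal G_T$, we obtain

$$X\le\frac{2W}{\sqrt T}\Big(\Delta+\frac L\epsilon(\sigma^2+X)\Big)+C\mathcal R,\qquad\mathcal R=\frac{W^2\tau^2(1+\mathbb E\mathcal V_T)}T.$$

If $W>\sqrt T$, then $X\le G^2\le G^2\mathcal R$. Otherwise, inserting $X\le G^2$ on the right gives $X\le CW/\sqrt T+C\mathcal R$, and hence $WX/\sqrt T\le C\mathcal R$. In both cases,

$$X\le\frac{2W}{\sqrt T}\Big(\Delta+\frac{L\sigma^2}\epsilon\Big)+C\mathcal R.$$

In the normalized version $\mathcal V_T\le2/\epsilon$, so it remains to verify the values of $W$.

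**Case (a).** With $\lambda=0$, (7) gives $\|v_t\|_{\max}\le2b\tau^2G^2+2G^2$. For the plain version, (5) gives $\sum_{t\le T}D_t\le3\tau G^2T$. Lemma 3 then gives $\mathcal V_T\le Cb\tau T$, which produces the additional term.

**Case (b).** We adapt the averaging argument used for cup games (Dietz & Sleator, 1987) to singular values. Let $\|Y\|_{[j]}$ be the mean of the $j$ largest singular values of $Y$, padded with zeros if needed. This is a norm, it is nonincreasing in $j$, and $\|g_t\|_{[j]}\le G/\sqrt j$.

Multiplication by $I-P_t$ deletes the $r$ largest singular values of $S_t$. Therefore

$$\|(I-P_t)S_t\|_{[j]}\le\|S_t\|_{[j+r]},\qquad\|(I-P_t)S_t\|_{[n]}\le(1-r/n)\|S_t\|_{[n]}.$$

Put $H_j=\max_{t\le T}\|S_t\|_{[j]}$. The recursion $S_t=\beta_1S_{t-1}+\alpha(I-P_{t-1})S_{t-1}+g_t$ gives

$$H_j\le H_{j+r}+\frac G{\alpha\sqrt j},\qquad H_n\le\frac{G\sqrt n}{\alpha r}.$$

Iterate the first inequality along $j=1,1+r,1+2r,\dots$ until the index is at least $n$. Then

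$$H_1\le\frac G\alpha\Big(1+\sum_{1\le i\le n/r}\frac1{\sqrt{ir}}+\frac{\sqrt n}r\Big)\le\frac G\alpha\Big(1+\frac{3\sqrt n}r\Big).$$

So every column of $a_t$ has norm at most $H_1+G\le\bar a:=G(2+3\sqrt n/r)/\alpha$.

We finish as in Lemma 4 of Robert et al. (2025), one column at a time. Induction gives $\|m_{t,\cdot j}\|\le(1-\beta_1^t)\bar a$, so $\lambda_t\|m_{t-1,\cdot j}\|^2\le\bar a^2$. The columns of $Q_t^2$ sum to at most one, and $\|Q_t\|_{\rm op}\le1$. Hence

$$\|v_{t,\cdot j}\|_1\le\beta_2\big(\|v_{t-1,\cdot j}\|_1+2\bar a^2\big)+b\bar a^2.$$

It follows that $\|v_t\|_{\max}\le\frac{1+\beta_2}{1-\beta_2}\bar a^2$. ∎

### A.4 Lower Bounds for the Original Weight

*Proof of Theorem 3.* Put $z_t=1-\beta_2^t$. Since $\beta_1=0$, we have $m_t=a_t$ and $\lambda_t=z_{t-1}$. Since $\beta_2\le1-1/T$, we have $z_t\ge1-e^{-t/T}\ge t/(2T)$ for $t\le T$.

For $\mu\in(0,1]$, define $\psi$ by $\psi(0)=0$ and

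$$\psi'(x)=\min\Big\{\mu,\ \Big(x+\frac1{2\mu}+\mu\Big)_+\Big\}.$$

This function is convex and $1$-smooth. It has $\psi'=\mu$ on $[-1/(2\mu),\infty)$, and $\psi(0)-\inf\psi=(1+\mu^2)/2\le1$. In both parts the algorithm starts at zero, and $f$ is $\psi$ applied to the first entry of $\theta$. We denote that entry of $\theta_t$ by $X_t$.

**Part (a).** Put $\kappa=(1+\epsilon)^{-3/2}/16$ and $\mu=\kappa\sqrt\epsilon/8$. Let $s_t$ be independent uniform signs, and draw

$$
g_t=\begin{pmatrix}1&0\\0&0\end{pmatrix}\ \text{with probability }\frac{1+\psi'(X_t)}2,
\qquad
g_t=\begin{pmatrix}-1&s_t\\0&\sqrt2\,s_t\end{pmatrix}\ \text{otherwise}.
$$

This oracle is unbiased and $\|g_t\|\le2$. As $r=n$, the buffer vanishes and $B_t=g_t$. Up to signs, the left singular vectors are $e_1,e_2$ in the first case and $(e_1\pm e_2)/\sqrt2$ in the second.

The first column of $m_t$ is $\pm U_t^\top e_1$. We claim that the first column of $v_t$ is $z_t(U_t^\top e_1)^2$. Indeed, if this holds at time $t-1$, then $v_{t-1}-\lambda_tm_{t-1}^2$ vanishes on that column. Steps 3 and 4 then give $(\beta_2z_{t-1}+b)(U_t^\top e_1)^2$, as claimed.

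Consequently, $X_{t+1}-X_t$ equals $-\eta(z_t+\epsilon)^{-1/2}$ in the first case and $\eta(z_t/2+\epsilon)^{-1/2}$ in the second. Its conditional mean is at least

$$\frac\eta2\Big[\frac1{\sqrt{z_t/2+\epsilon}}-\frac1{\sqrt{z_t+\epsilon}}\Big]-\frac{\eta\mu}{\sqrt\epsilon}\ge\eta\kappa\Big(\frac tT-\frac18\Big).$$

For $T/2\le t\le T$, the first $t$ conditional means therefore sum to at least $\eta\kappa T/16$. The martingale part of $X_{t+1}$ has variance at most $\eta^2T/\epsilon$. By Chebyshev's inequality,

$$\mathbb P(X_{t+1}<0)\le\frac{256}{\epsilon\kappa^2T}.$$

The gradient has norm $\mu$ whenever $X_t\ge0$. Hence $\mathbb E\,\mathcal G_T\ge\mu^2/4$ for all large $T$, uniformly in $\eta$ and $\beta_2$.

**Part (b).** Put $\mu^2=1/(80(1-q)\sqrt T)$, with $T$ large enough that $\mu\le1$. Let the $\zeta_t$ be independent and uniform on the unit sphere of $\mathcal H=e_1^\perp\cong\mathbb R^3$.

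The first column of $U_t$ is always $e_1$, and the other two span a plane in $\mathcal H$. Thus $\xi_t\in\mathcal H$, and $Y_t=\xi_t+\zeta_t$ is the component of $B_t$ in $\mathcal H$. Divide time into blocks of $\ell+1$ steps, where $\ell=\lceil1/(1-q)\rceil$. Within a block, choose the plane as follows.

- In the first $\ell-1$ steps, choose it so that $\|(I-P_t)Y_t\|=q\|Y_t\|$.
- At step $\ell$, use orthonormal vectors $u,u'$ with $Y_t=\|Y_t\|(u+u')/\sqrt2$.
- At step $\ell+1$, use a plane that contains the current $Y_t$ and has $(u+u')/\sqrt2$ as a basis vector.

These choices satisfy step 2, and each block ends with an empty buffer.

Call a block *aligned* if $\langle\zeta_t,\xi_t\rangle\ge\|\xi_t\|/2$ in each of its first $\ell$ steps. A coordinate of a uniform point on the sphere in $\mathbb R^3$ is uniform on $[-1,1]$. So, given the past, each block is aligned with probability at least $4^{-\ell}$.

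During those steps of an aligned block, $\|Y_t\|\ge\|\xi_t\|+1/2$. If $t$ is its $\ell$-th step, then

$$y:=\|Y_t\|\ge\frac{1-q^\ell}{2(1-q)}\ge\frac1{4(1-q)}.$$

At that time the entry of $v_t$ belonging to $u$ is at least $by^2/2$. At time $t+1$, one row of $Q_{t+1}$ is $(0,1,1)/\sqrt2$. In that row, $(Q_{t+1}m_t)^2-Q_{t+1}^2m_t^2=y^2/2$, so the entry of $v_{t+1}$ is at least $\beta_2z_ty^2/2$. Averaging these two bounds gives

$$w_{t+1}^2\ge\frac{z_{t+1}y^2}4\ge\frac{t+1}{128\,T(1-q)^2}.$$

The interval $[t/2,t-1]$ contains at least $t/(2\ell+2)-3$ complete blocks. By a union bound, for large $T$ there is probability at least $1/2$ that it contains an aligned block for every $t\in[\sqrt T,T]$. Since $w_t$ is nondecreasing, on this event

$$w_{t-1}\ge\frac{\sqrt{t/T}}{16(1-q)}\qquad\text{for all }t\in[\sqrt T,T].$$

The normalization gives $|X_{t+1}-X_t|\le\eta\mu/w_{t-1}$. For $\eta\le1/\sqrt T$ and large $T$, the total movement is therefore at most

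$$\eta\mu\Big(\sqrt{T/\epsilon}+32(1-q)T\Big)\le40(1-q)\mu\sqrt T=\frac1{2\mu}.$$

On this event the iterates stay where $\psi'=\mu$, so $\mathcal G_T=\mu^2$. Hence $\mathbb E\,\mathcal G_T\ge\mu^2/2$, which is the stated bound. ∎
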